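\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Optimal Mean-Square Polynomial Approximation of the Largest Eigenvalue for Noncentral Gaussian Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small{\bf Abstract:} Let $W=XX^T/n$, where the $p\times n$ matrix $X$ has independent $N(\mu,\sigma^2)$ entries, $\mu,\sigma>0$ are fixed and $p/n\to c\in(0,\infty)$. Cheng and Song approximated the largest eigenvalue $\lambda_1(W)$ by a quadratic polynomial in the entries, with an error of order $\sqrt p/n$. We study the least mean-square error $E_d^2$ attainable by any polynomial of degree at most $d$. We find its asymptotics for every fixed $d$, and those of its logarithm when $d\to\infty$ with $\log d=o(n^2)$. A transition occurs at $d_*=np\mu^2/(4\sigma^2)$. If $d/d_*\to\tau\in(0,1]$, then $\log E_d^2\sim-\tau(1-\log\tau)d_*$. Beyond $d_*$ the error remains $e^{-(1+o(1))d_*}$ for all degrees up to $e^{o(n^2)}$.\par}

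\section{Introduction}

Throughout, $X=(X_{ik})$ is a $p\times n$ matrix of independent real normal variables with fixed mean $\mu>0$ and fixed variance $\sigma^2>0$, and $n\to\infty$ with $p/n\to c\in(0,\infty)$. We write $\lambda_1(W)$ for the largest eigenvalue of $W=XX^T/n$, and $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of a matrix $A$. Its operator, Frobenius and Schatten $4$-norms are $\|A\|$, $|A|$ and $\|A\|_{(4)}=(\sum_k s_k(A)^4)^{1/4}$. The $L^2$ norm of a random variable is $\|\cdot\|_2$, and $a_n\sim b_n$ means $a_n/b_n\to1$. Constants $C$ may change from line to line. They depend only on $\mu,\sigma,c$ and on parameters declared fixed. All estimates are for large $n$.

A nonzero mean creates an eigenvalue far from the rest of the spectrum. F\"uredi and Koml\'os \cite{FK} proved its asymptotic normality for symmetric matrices by comparing it, through the von Mises iteration, with a linear function of the entries. Silverstein \cite{Sil} obtained a linear approximation of $s_1(X)$ with error of order $n^{-1/2}$ in probability, assuming only four moments. Bryc and Silverstein \cite{BS} treated means of any fixed rank. Expansions in polynomials of higher degree are used for random graphs in \cite{EKYY,CCH}, and Zhang \cite{Zh} studies low-degree polynomial methods for eigenpairs of random matrices, including the spiked GOE. In the present model, Cheng and Song \cite{CS} derived a normal limit with variance $4c\mu^2\sigma^2$ from the estimate
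\begin{equation}\label{cs}
\lambda_1(W)=\lambda_1^{(1)}+\frac{p\sigma^2}{n}+O_{\PP}\Big(\frac{\sqrt p}{n}\Big),\qquad \lambda_1^{(1)}=\frac{\mathbf 1^TW\mathbf 1}{p},
\end{equation}
where $\mathbf 1$ is the vector of ones.

An estimate such as \eqref{cs} bounds the error of one polynomial from above. In this paper we ask how small the error can be made by any choice of polynomial. Define
\[
E_d=\min\big\{\|\lambda_1(W)-P(X)\|_2:\ P\text{ is a polynomial in the }X_{ik}\text{ of degree at most }d\big\}.
\]
The coefficients of $P$ may depend on $n,p,\mu,\sigma$. Equivalently, $E_d^2$ is the weight of the Hermite expansion of $\lambda_1(W)$ above degree $d$. Put
\[
d_*=\frac{np\mu^2}{4\sigma^2},\qquad
I(\tau)=\begin{cases}\tau(1-\log\tau),&0<\tau\le1,\\ 1,&1\le\tau\le\infty.\end{cases}
\]

\begin{theorem}\label{main}
Let the $X_{ik}$ be independent $N(\mu,\sigma^2)$ variables with $\mu,\sigma>0$ fixed, and let $p/n\to c\in(0,\infty)$.
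\begin{enumerate}
\item[(i)] If $d\ge0$ is fixed, then
\[
E_d^2\sim4c\mu^2\sigma^2\,\kappa_d\Big(\frac{\sigma^2}{\mu^2\sqrt{np}}\Big)^d,\qquad
\kappa_d=\begin{cases}1,&d\text{ even},\\ (1+c)/(2\sqrt c),&d\text{ odd}.\end{cases}
\]
This order is also optimal in probability: for any polynomials $P_n$ of degree at most $d$ and any $x>0$,
\[
\limsup_{n\to\infty}\PP\big(|\lambda_1(W)-P_n(X)|\le xE_d\big)\le C_d\,x^{1/(d+2)}.
\]
\item[(ii)] If $d\to\infty$ and $d=o(n^2)$, then $\displaystyle\log E_d^2\sim-d\log\frac{n^2}{n+d}$.
\item[(iii)] If $d/d_*\to\tau\in(0,\infty]$ and $\log d=o(n^2)$, then $\log E_d^2\sim-I(\tau)\,d_*$.
\end{enumerate}
\end{theorem}

The case $d=0$ recovers the variance in \cite{CS}. The case $d=2$ gives $E_2\sim2\sigma^3/(\mu n)$, so the error in \eqref{cs} can be reduced by a quadratic polynomial to order $1/n$, and no further. We will see that this order is attained on replacing $p\sigma^2/n$ by $\sum_i(\bar X_i-\bar X)^2$, where $\bar X_i$ is the mean of row $i$ and $\bar X$ is the mean of all entries.

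Part (i) comes from ordinary perturbation theory. The main result is part (iii), and we know of no earlier counterpart of it or of part (ii). Its proof also gives
\begin{equation}\label{floor}
E_d^2\ge d^{-24}\exp\Big(-(1+o(1))\frac{np\mu^2}{4\sigma^2}\Big)\qquad\text{uniformly in }d\ge1.
\end{equation}
Thus degree $d_*$ already achieves the best exponent available to any degree $e^{o(n^2)}$. The obstruction is a collision of the two largest eigenvalues, where $\lambda_1(W)$ is not differentiable. This is a mean-square phenomenon: in probability, Taylor polynomials keep improving past $d_*$, by \eqref{point} below. We do not determine the rate for degrees exponential in $n^2$, and the power $24$ is not optimized.

The relation between analyticity and the decay of Hermite coefficients is classical in one variable \cite{Hil}. Here the number of variables is comparable to $d_*$, so losing a constant factor per variable would change the answer. For the upper bound in (iii) we estimate the Segal--Bargmann transform on Frobenius balls, and then show that the bulk singular values of a Gaussian direction do not affect the exponent. For the lower bound we restrict $\lambda_1(W)$ to a two-dimensional plane. We borrow an argument of Kahan \cite{Kah} on nearly Hermitian matrices, singularity analysis of coefficients \cite{FS}, and the sign-change test for eigenvalue crossings of Longuet-Higgins \cite{LH}.

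\section{Preliminary results}

We first normalize the problem. Let $e_{ik}$ be the $p\times n$ matrix units and let $G$ have independent $N(0,1)$ entries. Set
\[
\theta=\frac{\mu\sqrt{np}}{\sigma},\qquad M=\theta e_{11},\qquad f(G)=\|M+G\|^2.
\]
Then $\theta$ has order $n$ and $d_*=\theta^2/4$. We can write $X=\sigma O_1(M+G)O_2^T$, where $O_1,O_2$ are deterministic orthogonal matrices with first columns $\mathbf 1/\sqrt p$ and $\mathbf 1/\sqrt n$. This substitution preserves degrees. Hence
\[
E_d=\frac{\sigma^2}{n}\,\delta_d,\qquad\delta_d=\|\Pi_{>d}f\|_2,
\]
where $\Pi_j$ projects onto the span of the orthonormal Hermite polynomials $H_\alpha$ with $|\alpha|=j$, and $\Pi_{>d}=\sum_{j>d}\Pi_j$.

We use the Gaussian concentration inequality $\PP(\phi(G)>\E\phi(G)+t)\le e^{-t^2/2}$, valid for $t\ge0$ and $\phi$ that is $1$-Lipschitz in the Frobenius norm \cite{Led}. Together with $\E\|G\|\le\sqrt n+\sqrt p$, it gives $(\E\|G\|^k)^{1/k}\le C\sqrt{n+k}$ for $k\ge1$.

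We also need some standard facts on Hermite expansions \cite{Jan}. Let $\langle A,B\rangle=\tr AB^T$, without complex conjugation. The Segal--Bargmann transform of $h=\sum_\alpha h_\alpha H_\alpha\in L^2$ is the entire function
\[
Sh(Z)=\E\big[h(G)e^{\langle Z,G\rangle-\langle Z,Z\rangle/2}\big]=\sum_\alpha h_\alpha\frac{Z^\alpha}{\sqrt{\alpha!}},\qquad Z\in\mathbb C^{p\times n}.
\]
Let $S_jh$ be its homogeneous part of degree $j$. Let $\Xi$ be independent of $G$, with independent standard complex Gaussian entries, $\E|\Xi_{ik}|^2=1$. The variables $\Xi^\alpha/\sqrt{\alpha!}$ are orthonormal. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{fock}
\E|S_jh(\Xi)|^2=\|\Pi_jh\|_2^2,\qquad j!\,|S_jh(Z)|^2\le\|\Pi_jh\|_2^2\,|Z|^{2j}.
\end{equation}
Write $D_jh(G;Z)=\sum_{|\alpha|=j}\partial^\alpha h(G)Z^\alpha/\alpha!$. If $h\in C^j$ has polynomially bounded derivatives up to order $j$, then
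\begin{equation}\label{der}
\begin{gathered}
S_jh(Z)=\E D_jh(G;Z),\\
\E|D_jh(G;\Xi)|^2=\sum_{|\alpha|=j}\frac{\|\partial^\alpha h\|_2^2}{\alpha!}=\sum_{k\ge j}\binom kj\|\Pi_kh\|_2^2.
\end{gathered}
\end{equation}

For real $U$, let $g(U)=s_1(M+U)-s_2(M+U)$. Then $g(0)=\theta$, and the inequalities of Weyl and Mirsky \cite{Bha} give
\begin{equation}\label{lip}
|g(U)-g(U')|\le\min\{2\|U-U'\|,\ \sqrt2\,|U-U'|\}.
\end{equation}
For complex $A$, put $\widehat A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. This matrix has norm $\|A\|$, and its spectrum is symmetric about $0$. Let $\Omega$ be the open set of complex $Z$ for which $\widehat M+\widehat Z$ has exactly one eigenvalue of maximal real part, counted with algebraic multiplicity. The square of that eigenvalue is holomorphic on $\Omega$ and agrees with $f$ at real points. We denote it by $f$ too. Clearly $|f(Z)|\le(\theta+\|Z\|)^2$.

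\begin{lemma}\label{dom}
Let $U,Y$ be real and $Z$ complex. If $\|Z\|<g(U)/2$, then $U+Z\in\Omega$. If $|Y|<g(U)/\sqrt2$, then $U+iY\in\Omega$.
\end{lemma}

\begin{proof}
Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of the real symmetric matrix $A=\widehat M+\widehat U$, so that $\alpha_1-\alpha_2=g(U)$. For $0\le t\le1$, the spectrum of $A+t\widehat Z$ lies in the discs of radius $\|Z\|$ about the $\alpha_k$. The first disc lies strictly to the right of the others. By continuity in $t$, it contains exactly one eigenvalue.

For the second claim we follow \cite{Kah}. In a Schur basis, $A+i\widehat Y=D+N$ with $D$ diagonal and $N$ strictly upper triangular. In that basis
\[
A=\operatorname{Re}D+\frac{N+N^*}2,\qquad\widehat Y=\operatorname{Im}D+\frac{N-N^*}{2i}.
\]
Thus $|A-\operatorname{Re}D|=|N-N^*|/2\le|\widehat Y|=\sqrt2\,|Y|$. Let $\beta_1\ge\beta_2\ge\cdots$ be the diagonal entries of $\operatorname{Re}D$. The Hoffman--Wielandt inequality gives $\sum_k(\alpha_k-\beta_k)^2\le2|Y|^2$. Both sequences are symmetric about $0$, so $(\alpha_1-\beta_1)^2+(\alpha_2-\beta_2)^2\le|Y|^2$. Therefore $\beta_1-\beta_2\ge g(U)-\sqrt2\,|Y|>0$.
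\end{proof}

Let $f_j(Z)=D_jf(0;Z)$, and let $T_d=f_0+\dots+f_d$ be the Taylor polynomial of $f$ at $0$.

\begin{lemma}\label{tay}
For all $d\ge1$ we have $\|f-T_d\|_2\le\theta^2\big(C\sqrt{n+d}/\theta\big)^{d+1}$.
\end{lemma}

\begin{proof}
Put $x=3\|G\|/\theta$. Lemma \ref{dom} and Cauchy's estimate on the ball $\|Z\|\le\theta/3$ give $|f_j(G)|\le2\theta^2x^j$. If $x\le1/2$, the Taylor series converges to $f(G)$, and $|f-T_d|\le4\theta^2x^{d+1}$. If $x>1/2$, then $|T_d|\le4\theta^2(2x)^d$ and $f\le2\theta^2(2x)^2$. In both cases
\begin{equation}\label{point}
|f(G)-T_d(G)|\le6\theta^2\big(6\|G\|/\theta\big)^{d+1}.
\end{equation}
The moment bound for $\|G\|$ completes the proof.
\end{proof}

Set $v_j=\|\Pi_jf_j\|_2^2$. By \eqref{der} we have $S_jf_j=f_j$. Hence, if $f_j=\sum_\alpha a_\alpha Z^\alpha$, then $v_j=\sum_\alpha\alpha!\,a_\alpha^2$.

\begin{lemma}\label{coef}
For fixed $j\ge1$ we have $v_j\sim4\kappa_{j-1}\theta^{4-2j}(np)^{(j-1)/2}$. Moreover, with $C$ independent of $j$,
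\[
v_j\ge\frac{\theta^4}{n}\Big(\frac{n+j}{C\theta^2}\Big)^j\qquad\text{for all even }j\ge4.
\]
\end{lemma}

\begin{proof}
For small $Z$, $f(Z)$ is the integral of $z^2\tr(z-\widehat M-\widehat Z)^{-1}/(2\pi i)$ over $|z-\theta|=\theta/2$. Expanding the resolvent and integrating by parts, we get
\[
f_j(Z)=\operatorname*{Res}_{z=\theta}\ \frac{2z}{j}\tr\big[(\widehat ZR(z))^j\big],\qquad R(z)=(z-\widehat M)^{-1}.
\]
On the two indices belonging to the first row and first column of $M$, the matrix $R(z)$ is $(z^2-\theta^2)^{-1}\left(\begin{smallmatrix}z&\theta\\\theta&z\end{smallmatrix}\right)$. Each of these four entries has residue $1/2$ at $\theta$. On the remaining indices $R(z)$ is $1/z$ times the identity.

Regard the $Z_{ik}$ as the edges of a complete bipartite graph, and merge the two special indices into a root. The monomials of $f_j$ then come from closed walks of length $j$. Only walks that visit the root have a pole at $\theta$. If $Z$ is supported on the first row, or on the first column, then $f(Z)=\langle M+Z,M+Z\rangle$. It follows that
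\begin{equation}\label{low}
f_1=2\theta Z_{11},\qquad f_2=Z_{11}^2+\sum_{i>1}Z_{i1}^2+\sum_{k>1}Z_{1k}^2,
\end{equation}
which proves the first claim for $j=1,2$.

For $j\ge3$, a simple cycle of length $j$ through the root is traced by $2j$ walks. Its monomial therefore has coefficient $2j\cdot(2\theta/j)\cdot\frac12\theta^{1-j}=2\theta^{2-j}$. These cycles correspond to undirected paths with $j-1$ vertices in $K_{p-1,n-1}$. For fixed $j$, their number is asymptotic to $(np)^{(j-1)/2}$ if $j$ is odd, and to $\frac12(n+p)(np)^{j/2-1}$ if $j$ is even. Every other walk through the root visits at most $j-2$ further vertices. Such walks give $O(n^{j-2})$ monomials, with coefficients $O(\theta^{2-j})$. This proves the first claim.

Now let $j\ge4$ be even. If $j\le\min(n,p)$, there are at least $\frac12(\min(n,p)/2)^{j-1}$ cycles, and the second claim follows. If $j>\min(n,p)$, use
\[
f\big(x(e_{12}+e_{21})\big)=x^2+\tfrac12\theta\big(\theta+\sqrt{\theta^2+4x^2}\big).
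\]
Up to sign, the coefficient of $x^j$ is a Catalan number times $\theta^{2-j}$. Hence \eqref{fock} gives $v_j\ge j!\,2^{-j}\theta^{4-2j}$, which suffices.
\end{proof}

The next lemma is the source of the function $I$.

\begin{lemma}\label{ball}
Fix $K\ge1$. For $1\le j\le Kn^2$ and all complex $Z$,
\[
j!\,|S_jf(Z)|^2\le\exp\big(-d_*I(j/d_*)+Cn^{3/2}\big)\,|Z|^{2j}.
\]
\end{lemma}

\begin{proof}
It suffices to show that, for $|Z|^2\le\max(Kn^2,d_*)$,
\begin{equation}\label{growth}
|Sf(Z)|^2\le\exp\big((|Z|^2-d_*)_++Cn^{3/2}\big).
\end{equation}
Indeed, Cauchy's estimate at radius $\max(j,d_*)^{1/2}$ and Stirling's formula then give the lemma.

Write $Z=U+iyV$ with $U,V$ real, $|V|=1$ and $y\ge0$. Decompose $G=G_\perp+tV$ orthogonally. Then
\[
Sf(Z)=\E\int_{\mathbb R}f(U+G_\perp+tV)\,e^{-(t-iy)^2/2}\frac{dt}{\sqrt{2\pi}}.
\]
For $0<\gamma<1$, move the path of integration to $t+ib(t)$, where
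\[
b(t)=\min\big\{y,\ \gamma\,g(U+G_\perp+tV)/\sqrt2\big\}.
\]
By Lemma \ref{dom}, Cauchy's theorem applies on each maximal interval where $g>0$. There are no end contributions, because $b$ vanishes at finite endpoints and the integrand has Gaussian decay at infinity. By \eqref{lip}, $b$ is $1$-Lipschitz. Taking absolute values and letting $\gamma\uparrow1$, we obtain
\begin{equation}\label{shift}
|Sf(Z)|\le\sqrt2\,\E\big[(Cn+\|G\|)^2e^{\xi^2/2}\big],\qquad\xi=\big(y-g(U+G)/\sqrt2\big)_+.
\end{equation}

Put $r=g(U)/\sqrt2$. By \eqref{lip}, $\xi\in[0,y]$ is a $1$-Lipschitz function of $G$, with mean at most $m=(y-r)_++C\sqrt n$. The function $s^2-(s-m)_+^2$ is increasing for $s\ge0$. At $s=y$ it is at most $(y^2-r^2)_++Cn^{3/2}$. Concentration therefore gives
\[
\E e^{\xi^2/2}=1+\int_0^yse^{s^2/2}\PP(\xi>s)\,ds\le\exp\big(\tfrac12(y^2-r^2)_++Cn^{3/2}\big).
\]
The other factor in \eqref{shift} is $O(n^4)$ when $\|G\|\le n^2$, and the event $\|G\|>n^2$ contributes $o(1)$. Finally, $r+|U|\ge\theta/\sqrt2$ by \eqref{lip}, so $r^2+|U|^2\ge d_*$. Thus $y^2-r^2\le|Z|^2-d_*$, and \eqref{growth} follows.
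\end{proof}

\begin{lemma}\label{cut}
Fix $K\ge1$ and $0<\varepsilon<1/10$. For each $1\le j\le Kn^2$ we can write $f=u+h$, where $u\in C^j$ has polynomially bounded derivatives up to order $j$, and
\begin{align*}
\|h\|_2^2&\le\exp\big(-(1-5\varepsilon)^2d_*+Cn^{3/2}\big),\\
|D_ju(G;Z)|&\le e^{Cn^2}(\theta+\|G\|)^2\big(\|Z\|_{(4)}/n\big)^j
\end{align*}
for all real $G$ and complex $Z$.
\end{lemma}

\begin{proof}
On real matrices, consider the probability density
\[
q(V)=q_0\Big(1-\frac{\tr[(VV^T)^2]}{(\varepsilon\theta)^4}\Big)_+^{j+1}.
\]
It is of class $C^j$, with support $\mathcal B=\{\|V\|_{(4)}\le\varepsilon\theta\}$. Integration over $\mathcal B/2$ shows that $q_0\operatorname{vol}(\mathcal B)\le2^{np}(16/15)^{j+1}$. Inside $\mathcal B$, the density is a polynomial. By H\"older's inequality, that polynomial is bounded by $17^{j+1}q_0$ on the complex ball $\|V\|_{(4)}\le2\varepsilon\theta$. Cauchy's estimate gives
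\begin{equation}\label{bump}
\int|D_kq(V;Z)|\,dV\le2^{np}19^{j+1}\Big(\frac{\|Z\|_{(4)}}{\varepsilon\theta}\Big)^k,\qquad0\le k\le j.
\end{equation}

Let $\chi$ be the convolution of $q$ with the indicator of $\{g\ge3\varepsilon\theta\}$. Then $|D_k\chi(G;Z)|$ is at most the right side of \eqref{bump}. By \eqref{lip}, $\chi=0$ where $g<\varepsilon\theta$, and $\chi=1$ where $g\ge5\varepsilon\theta$. Set $u=f\chi$ and $h=f(1-\chi)$. Where $g\ge\varepsilon\theta$, Lemma \ref{dom} and Cauchy's estimate give
\[
|D_kf(G;Z)|\le(2\theta+\|G\|)^2\Big(\frac{3\|Z\|}{\varepsilon\theta}\Big)^k.
\]
The claims about $u$ now follow from Leibniz's rule $D_ju=\sum_kD_kf\,D_{j-k}\chi$.

Next, $g(G)/\sqrt2$ is $1$-Lipschitz with mean at least $\theta/\sqrt2-C\sqrt n$. Hence
\[
\PP(g(G)<5\varepsilon\theta)\le\exp\big(-(1-5\varepsilon)^2d_*+Cn^{3/2}\big).
\]
Splitting $\E h^2$ at $\|G\|=n^2$, as before, gives the bound on $h$.
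\end{proof}

\section{Proof of Theorem 1.1}

We take the three ranges of degrees in turn. In (ii) and (iii), the difference $\log E_d-\log\delta_d=O(\log n)$ is negligible.

\begin{proof}[Proof of (i)]
Put $j=d+1$. By parity, $\Pi_jf_{j+1}=0$. Lemma \ref{coef} then gives
\[
\|\Pi_{>d}T_{j+1}\|_2^2=v_j+v_{j+1}\sim v_j,
\]
and $v_j$ has order $\theta^4n^{-j-1}$. By Lemma \ref{tay}, $\|f-T_{j+1}\|_2^2=O(\theta^4n^{-j-2})$. Thus $\delta_d^2\sim v_{d+1}$, and multiplication by $\sigma^4/n^2$ gives the stated formula.

If $P$ has degree at most $d$, then $Q=T_{j+1}-P$ has degree at most $d+2$ and $\|Q\|_2\ge(1-o(1))\delta_d$. Also $\|(f-P)-Q\|_2=o(\delta_d)$. The Carbery--Wright inequality \cite{CW} states that $\PP(|Q(G)|\le x\|Q\|_2)\le Ckx^{1/k}$ for every nonzero polynomial of degree at most $k$, with $C$ absolute. The assertion in probability follows.
\end{proof}

By \eqref{low}, $\sigma^2T_2/n=\lambda_1^{(1)}+\sum_i(\bar X_i-\bar X)^2$. The proof of Lemma \ref{coef} also gives $f_3=2\theta^{-1}\sum_{i,k>1}Z_{i1}Z_{ik}Z_{1k}$. Hence $\|f-T_2\|_2\le\|f_3\|_2+\|f-T_3\|_2=O(1)$, and this quadratic statistic has error $O(1/n)$, as announced in the Introduction.

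\begin{proof}[Proof of (ii)]
Put $r=(n+d)/n^2$ and $L=\log(1/r)$. The assumptions imply $d+\log n=o(dL)$. Lemma \ref{tay} therefore gives $\log\delta_d^2\le-(1-o(1))dL$.

For the lower bound, fix $0<\varepsilon<1$. Let $j\in\{d+1,d+2\}$ be even, $l=\lceil\varepsilon d\rceil$ and $T=T_{j+2l}$. We have $|H_\beta(0)|\le1$, and $H_\beta(0)=0$ unless every component of $\beta$ is even. By the Cauchy--Schwarz inequality, each polynomial $Q$ of degree at most $2l$ thus satisfies
\[
Q(0)^2\le\binom{np+l}{l}\|Q\|_2^2\le\Big(\frac{Cn^2}{l}\Big)^l\|Q\|_2^2.
\]
Apply this to $\partial^\alpha T$ with $|\alpha|=j$, divide by $\alpha!$ and sum. By \eqref{der},
\[
v_j\le\Big(\frac{Cn^2}{l}\Big)^l2^{j+2l}\|\Pi_{>d}T\|_2^2.
\]
Lemmas \ref{coef} and \ref{tay} now give
\[
\|\Pi_{>d}T\|_2^2\ge C^{-d}\,\frac{\theta^4}{n}\,r^j\Big(\frac{l}{n^2}\Big)^l,\qquad\|f-T\|_2^2\le C^d\theta^4r^{j+2l+1}.
\]
The ratio of the second bound to the first is at most $C^d\,nr\,(n^2r^2/l)^l$. It tends to zero, because $nr\le2^d$, $l\ge\varepsilon d$ and
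\[
\frac{n^2r^2}{l}\le\frac2\varepsilon\Big(\frac1d+\frac d{n^2}\Big)\to0.
\]
Hence $\delta_d\ge\frac12\|\Pi_{>d}T\|_2$. Since $(n+d)^2\le4dn^2$, we have $\log(n^2/l)\le2L+C$. It follows that $\log\delta_d^2\ge-(1+2\varepsilon+o(1))dL$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of the upper bound in (iii)]
Choose $C_0$ so that the complex ball $\{\|Z\|\le C_0\sqrt n\}$ contains $\Xi$ with probability at least $1/2$. Let $\Xi_2$ be the point of this ball nearest to $\Xi$ in Frobenius norm, and put $\Xi_1=\Xi-\Xi_2$. The real coordinates of $\Xi$ have variance $1/2$, so Gaussian isoperimetry \cite{Led} gives $\PP(|\Xi_1|>t)\le e^{-t^2}$. Therefore
\begin{equation}\label{split}
\E|\Xi_1|^{2j}\le j!,\qquad|\Xi_2|\le Cn,\qquad\|\Xi_2\|_{(4)}\le Cn^{3/4}.
\end{equation}

Fix $0<\varepsilon<1/10$. First apply Lemma \ref{cut} with $j=n^2$. By \eqref{der} and \eqref{split},
\[
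\sum_{k\ge n^2}\binom{k}{n^2}\|\Pi_ku\|_2^2\le e^{C_1n^2},
\]
where $C_1$ depends only on $\varepsilon,\mu,\sigma,c$. For $k\ge Kn^2$, the binomial coefficient is at least $K^{n^2}$. We can thus fix an integer $K$ so large that
\begin{equation}\label{far}
\delta_{Kn^2}^2\le\exp\big(-(1-5\varepsilon)^2d_*+o(n^2)\big).
\end{equation}

It remains to treat $d<j\le Kn^2$. These $j$ have order $n^2$, and the following estimates are uniform in them. Put $m=n^2/\sqrt{\log n}$. For a homogeneous polynomial $P$ of degree $j$, write
\[
P(\Xi_1+\zeta\Xi_2)=\sum_{k=0}^jP_k\zeta^k,\qquad P^-=\sum_{k\le m}P_k,\qquad P^+=\sum_{k>m}P_k.
\]
Then $P(\Xi)=P^-+P^+$, and both terms are linear in $P$.

Suppose that $j!\,|P(Z)|^2\le a|Z|^{2j}$ for all $Z$. Cauchy's estimate on $|\zeta|=1/\log n$ gives
\[
|P^-|\le(j+1)(\log n)^m\sqrt{a/j!}\,\big(|\Xi_1|+Cn/\log n\big)^j.
\]
Now $m\log\log n=o(n^2)$ and $(j!)^{1/(2j)}\ge n/C$. Minkowski's inequality and \eqref{split} therefore yield
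\begin{equation}\label{minus}
\E|P^-|^2\le a\,e^{o(n^2)}.
\end{equation}

Let $f=u+h$ be the decomposition of Lemma \ref{cut} for the present $j$. By \eqref{der}, we have $|S_ju(Z)|\le e^{Cn^2}(\|Z\|_{(4)}/n)^j$. On $|\zeta|=n^{1/4}$, \eqref{split} gives $\|\Xi_1+\zeta\Xi_2\|_{(4)}\le|\Xi_1|+Cn$. Cauchy's estimate on this circle shows that
\begin{equation}\label{plus}
\E|(S_ju)^+|^2\le n^{-m/2}e^{Cn^2}=\exp\big(Cn^2-\tfrac12n^2\sqrt{\log n}\big)\le e^{-d_*}.
\end{equation}

Consider the identity
\[
S_jf(\Xi)=(S_jf)^-+(S_ju)^++S_jh(\Xi)-(S_jh)^-.
\]
We bound the first term by Lemma \ref{ball} and \eqref{minus}, the second by \eqref{plus}, and the last two by \eqref{fock} and \eqref{minus}. This gives
\[
\|\Pi_jf\|_2^2=\E|S_jf(\Xi)|^2\le e^{o(n^2)}\Big(e^{-d_*I(j/d_*)}+e^{-(1-5\varepsilon)^2d_*}\Big).
\]
Sum over $d<j\le Kn^2$ and add \eqref{far}. Since $I$ is continuous and nondecreasing,
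\[
\limsup_{n\to\infty}\frac{\log\delta_d^2}{d_*}\le-\min\{I(\tau),(1-5\varepsilon)^2\}.
\]
Let $\varepsilon\downarrow0$ and use $I\le1$.
\end{proof}

\begin{proof}[Proof of the lower bound in (iii)]
Decompose $G$ orthogonally as
\[
G=G_\perp+x_1\frac{e_{11}-e_{22}}{\sqrt2}+x_2\frac{e_{12}+e_{21}}{\sqrt2}.
\]
Put $B=G_\perp/\theta$ and $y=(1,0)+\sqrt2\,(x_1,x_2)/\theta$. Then $y$ is independent of $B$ and has density $(d_*/\pi)\exp(-d_*|y-(1,0)|^2)$. Moreover,
\[
\frac{f(G)}{\theta^2}=\psi(y):=\|A(y)+B\|^2,\qquad A(y)=\frac12\begin{pmatrix}1+y_1&y_2\\y_2&1-y_1\end{pmatrix},
\]
where $A(y)$ is padded with zeros. With probability at least $1/2$ we have $\|B\|\le Cn^{-1/2}$. It therefore suffices to bound $\E_y(\psi-P)^2$ from below, uniformly over such $B$ and over polynomials $P(y)$ of degree at most $d$.

For complex $y$, the eigenvalues of $\widehat{A(y)}$ are $0$ and $\pm(1\pm\omega)/2$, where $\omega^2=y_1^2+y_2^2$. This matrix is the direct sum of a $4\times4$ block and a zero block. Its resolvent bounds thus do not depend on $n$, and all the perturbation statements below are uniform in $B$.

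\medskip\noindent\emph{The case $\tau<1$.}
The radius $t=|y-(1,0)|$ satisfies $\tau\le t^2\le\tau+1/d_*$ with probability $(1-e^{-1})e^{-\tau d_*}$. Condition on such a radius, and parametrize its circle by
\[
y_1+iy_2=1+t\zeta,\qquad y_1-iy_2=1+t/\zeta,\qquad|\zeta|=1.
\]
On this circle $P$ is a trigonometric polynomial of degree at most $d$. Hence the mean of $(\psi-P)^2$ is at least $|c_j|^2$, where
\[
j=d+1,\qquad c_j=\frac1{2\pi i}\oint_{|\zeta|=1}\psi\,\zeta^{-j-1}\,d\zeta.
\]
We estimate $c_j$ by continuing $\psi$ in $\zeta$.

Put $t_0=\sqrt\tau$ and $\zeta_0=-1/t_0$. As $n\to\infty$, we have $t\to t_0$, and the limiting value of $\omega^2$ is
\[
\omega^2=(1+t_0\zeta)(1+t_0/\zeta).
\]
For $|\zeta|\ge1$, this lies in $(-\infty,0]$ exactly when $\zeta\in(-\infty,\zeta_0]$. Off this ray we may take $\operatorname{Re}\omega>0$, and $(1+\omega)/2$ is then the unique rightmost eigenvalue.

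Fix $\eta>0$ so small that the disc $\mathcal D=\{|\zeta-\zeta_0|<3\eta\}$ lies in $\{|\zeta|>1\}$ and $|\omega|\le1/4$ on $\mathcal D$. Put $R_0=|\zeta_0|+\eta$. The compact set
\[
\mathcal K=\{1\le|\zeta|\le R_0,\ |\zeta-\zeta_0|\ge2\eta\}
\]
misses the ray. For large $n$, the square of the rightmost eigenvalue of $\widehat{A(y)}+\widehat B$ therefore continues $\psi$ holomorphically to a neighbourhood of $\mathcal K$.

For $\zeta\in\mathcal D$, exactly two eigenvalues $s_\pm$ of this matrix lie in $|z-1/2|<1/4$, and all others have real part less than $1/4$. The corresponding Riesz projection has rank two, is holomorphic in $\zeta$, and differs from its unperturbed version by $o(1)$ in norm. Thus
\[
a=\frac{s_+^2+s_-^2}2\qquad\text{and}\qquad b=\frac{(s_+^2-s_-^2)^2}4
\]
are holomorphic on $\mathcal D$, and $b\to\omega^2/4$ uniformly. By Rouch\'e's theorem and the maximum principle,
\[
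b(\zeta)=(\zeta-\zeta_n)\beta_n(\zeta),\qquad\zeta_n\to\zeta_0,\qquad\beta_n(\zeta)\to\frac{t_0}{4}\Big(1+\frac{t_0}{\zeta}\Big)\quad\text{uniformly on }\mathcal D.
\]
In particular $\operatorname{Re}\sqrt{\beta_n}\ge1/C$ on $\mathcal D$.

Let $\Gamma=\{s\zeta_n:s\ge1\}$. The set $\mathcal K\cap\mathcal D$ is connected and misses $\Gamma$, and $(\psi-a)^2=b\ne0$ on it. So $\psi=a+\sqrt b$ there, for one branch of $\sqrt b$ on $\mathcal D\setminus\Gamma$. This continues $\psi$ to the slit annulus $\{1\le|\zeta|\le R_0\}\setminus\Gamma$, with $|\psi|\le C$ and with jump $2\sqrt b$ across the slit. Moving the contour to the outer circle and the two sides of the slit, we find
\begin{align*}
|c_j|&\ge\frac{|\zeta_n|^{1/2-j}}{\pi}\bigg|\int_1^{R_0/|\zeta_n|}\sqrt{s-1}\,\sqrt{\beta_n(s\zeta_n)}\,s^{-j-1}\,ds\bigg|-CR_0^{-j}\\
&\ge C^{-1}j^{-3/2}|\zeta_n|^{-j}-CR_0^{-j}.
\end{align*}
Since $|\zeta_n|\to\tau^{-1/2}<R_0$, we get $|c_j|^2\ge\tau^de^{-o(n^2)}$. Multiplying by the probability of the chosen radii gives
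\[
\delta_d^2\ge\exp\big(-\tau d_*+d\log\tau-o(n^2)\big)=\exp\big(-I(\tau)d_*-o(n^2)\big).
\]

\medskip\noindent\emph{The case $\tau\ge1$.}
We prove \eqref{floor}. Fix $0<\eta<1/10$. We claim that, for large $n$, the top eigenvalue of $\widehat{A(y)}+\widehat B$ is double at some real $y^*$ with $|y^*|\le\eta$.

Let $z_k=(e_k,e_k)/\sqrt2\in\mathbb R^p\oplus\mathbb R^n$ for $k=1,2$, where $e_k$ denotes a coordinate vector. For $y=\eta(\cos\phi,\sin\phi)$, the top eigenvector of $\widehat{A(y)}$ is
\[
z(\phi)=\cos(\phi/2)z_1+\sin(\phi/2)z_2,
\]
with spectral gap $\eta$. If the perturbed top eigenvalue were simple on the whole disc $|y|\le\eta$, it would have a continuous unit eigenvector there. On the boundary, the inner product of this vector with $z(\phi)$ would be continuous in $\phi$ and of modulus $1-o(1)$. This contradicts $z(2\pi)=-z(0)$. The two top eigenvalues are separated from the others throughout the disc, so the claim follows. For the same reason, the top eigenspace at $y^*$ is within $o(1)$ of the span of $z_1,z_2$.

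Changing $y_1$ by $s$ changes the quadratic form of $\widehat{A(y)}$ by $s/2$ at $z_1$, and by $-s/2$ at $z_2$. By the variational principle, the top eigenvalue at each of the points $y^*\pm(s,0)$, $s>0$, exceeds its value at $y^*$ by at least $s/3$. That value is at least $1/3$. Hence the second difference
\[
\Delta_s\psi(y)=\psi(y+(s,0))+\psi(y-(s,0))-2\psi(y)
\]
satisfies $\Delta_s\psi(y^*)\ge4s/9$. On the square $\mathcal Q=y^*+[-\eta,\eta]^2$, the function $\psi$ is Lipschitz with an absolute constant. So there is an absolute $c_0\in(0,1)$ such that, for $0<s\le\eta/2$,
\begin{equation}\label{kink}
\Delta_s\psi(y)\ge s/4\qquad\text{whenever }|y-y^*|\le c_0s.
\end{equation}

Let $\varrho$ be the norm of $\psi-P$ in $L^2(\mathcal Q,dy)$, and suppose $\varrho\le1$. Then $P$ has norm at most $C$ in that space. Expansion in Legendre polynomials gives $\sup_{\mathcal Q}|P|\le Cd^2$. Markov's inequality states that $\sup_{[-1,1]}|Q'|\le d^2\sup_{[-1,1]}|Q|$ for polynomials $Q$ of degree at most $d$. Applying it twice gives $\sup_{\mathcal Q}|\partial_1^2P|\le Cd^6$.

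Take $s=d^{-6}/C'$ with $C'$ large. Then $|\Delta_sP|\le s/8$ on the disc in \eqref{kink}, so $\Delta_s(\psi-P)\ge s/8$ there. Taking $L^2$ norms over that disc gives $4\varrho\ge\sqrt\pi\,c_0s^2/8$. Thus $\varrho\ge d^{-12}/C$, a bound which also holds when $\varrho>1$.

On $\mathcal Q$, the density of $y$ is at least $\exp(-(1+3\eta)^2d_*)$. Therefore
\[
\delta_d^2\ge C^{-1}d^{-24}\exp\big(-(1+3\eta)^2d_*\big)\qquad\text{for all }d\ge1.
\]
Since $\eta$ is arbitrary, \eqref{floor} follows. When $\log d=o(n^2)$, it gives $\log E_d^2\ge-(1+o(1))d_*$, which completes the proof of Theorem \ref{main}.
\end{proof}

\end{document}
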